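# Bootstrap Inference in Logit Panel Data Models with Unrestricted Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects are meant to be unrestricted, but bootstrap inference in nonlinear panels with interactive effects has been justified only when they are bounded. This paper shows that the restriction is substantive, and then removes it for the logit model. In a correctly specified $N\times T$ panel with strong factors, a single unit whose loading is slightly above $\frac12\log N$ can slow the maximum likelihood estimator from rate $(NT)^{1/2}$ to rate $(NT)^{1/4}$. Parametric bootstrap intervals, transformed or not, then have coverage tending to zero. We locate the transition: up to logarithmic factors, it occurs when the Fisher information on one effect falls to $\sqrt N$. Finally, we show that a screening step restores exact asymptotic coverage at the parametric rate. It needs no moment conditions on the loadings or factors, tolerates a small positive fraction of arbitrary effects, and loses no first-order efficiency when the effects are bounded.

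## 1 Introduction

Researchers use fixed effects to avoid assumptions on unobserved heterogeneity. Interactive effects (Bai, 2009) extend this idea by letting each unit respond in its own way to aggregate shocks. With binary outcomes, such heterogeneity can be extreme. Some firms patent in almost every year, and some shocks move nearly every unit in the same direction.

The available theory excludes such cases. Chen, Fernández-Val and Weidner (2021) derive the limit distribution and incidental parameter bias of the maximum likelihood estimator (MLE) when the true indices lie in a bounded set. Xu, Miao, Dhaene and Beyhum (2026) study the parametric bootstrap on a compact parameter space. They also propose intervals based on monotone transformations, and they stress the need to compute the global maximizer. Two of their simulation designs contain outlying loadings or spikes in the factors, and the bootstrap performs well in both. This raises the question of whether boundedness is only a convenience of the proofs.

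We answer this question for the logit model, with $N$ and $T$ of the same order.

First, boundedness is more than a convenience. We give a one-factor design in which all loadings but one are equal to one. If the remaining loading exceeds $\frac12\log N$ by a diverging amount, the bias of the MLE is of order $N^{-1/2}$ rather than $N^{-1}$. The bootstrap reproduces only about $1/\sqrt2$ of this bias, so its intervals have limiting coverage zero. This happens even when the MLE exists and the outlying unit has many outcomes of each kind.

Second, we find the threshold. Under conditions that allow unbounded effects, the MLE is asymptotically normal and the bootstrap is consistent once the information on every effect exceeds $\sqrt N$ by a power of a size parameter. In the design above this parameter is $\log N$, and the transition is located at a loading of $\frac12\log N$ to within $O(\log\log N)$.

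Third, the failure can be repaired without restricting the tails of the effects. We use a vanishing share of the sample to screen units and periods, and apply the MLE and the bootstrap to those that remain. The resulting intervals are valid even for Cauchy loadings and factors, and even when a small positive fraction of the effects is chosen adversarially.

**Related literature**

Large-$T$ bias correction was developed by Hahn and Newey (2004) and Fernández-Val and Weidner (2016). Parametric bootstrap versions for one-way effects are due to Kim and Sun (2016), Bellio et al. (2020) and Higgins and Jochmans (2024). We follow the last of these papers, and Xu et al. (2026), in deducing bootstrap consistency from a uniform expansion. Our negative result is in the spirit of Athreya (1987), but it needs only one effect of logarithmic size.

In nonlinear factor models, Zeleneev and Zhang (2026) and Yao (2025) develop nuclear-norm methods for computing the estimator. Chen, Li and Zhang (2019) and Tian, Sun and He (2026) study constrained likelihoods in item response and network models. Slowly diverging indices are allowed by Yan et al. (2019) with additive effects, and by Gao et al. (2023) with unit-specific slopes. To our knowledge, neither the change of rate nor $\sqrt{NT}$ inference without tail conditions on interactive effects has been established before.

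Separation in logistic regression is well understood (Albert and Anderson, 1984; Candès and Sur, 2020). The mechanism here is different. The factors act as regressors, but they are estimated, so the MLE can move them to separate a large part of the outcomes of one unit.

## 2 Methodology

### 2.1 Model setup

For $i\le N$ and $t\le T$, the outcomes $Y_{it}\in\{0,1\}$ are independent, with
$$
\mathbb P_\theta(Y_{it}=1)=p_{it}=\Lambda(z_{it}),\qquad z_{it}=X_{it}'\beta+\alpha_i'\gamma_t,\qquad \Lambda(z)=\frac1{1+e^{-z}}. \tag{1}
$$
Here $\theta=(\beta,\alpha,\gamma)$ has true value $\theta_0$, with $\beta\in\mathbb R^{d_x}$ and $\alpha_i,\gamma_t\in\mathbb R^d$. The dimensions are fixed and known. We condition on the covariates and effects, and write $w_{it}=p_{it}(1-p_{it})$.

Limits are taken as $N\to\infty$ with $T/N$ bounded away from zero and infinity. We abbreviate "with probability approaching one" to wpa1. A *line*, indexed by $k$, is a unit or a period, and its *effect* is the corresponding $\alpha_i$ or $\gamma_t$. The Euclidean norm is $|\cdot|$.

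### 2.2 Interactive fixed-effect estimator

The MLE $\hat\theta$ maximizes
$$
\mathcal L(\theta)=\sum_{i,t}\ell_{it}(z_{it}),\qquad \ell_{it}(z)=Y_{it}z-\log(1+e^z),
$$
without constraints. A *near-maximizer* is a point with $\mathcal L\ge\sup\mathcal L-1$. If the supremum is not attained, $\hat\theta$ denotes any near-maximizer. To *normalize* a point is to replace $(\alpha,\gamma)$ by $(\alpha R,\gamma (R^{-1})')$ for an invertible $R$, which leaves the indices unchanged.

### 2.3 Bootstrap inference

The parametric bootstrap draws outcomes from (1) at $\hat\theta$ and computes their MLE $\hat\beta^*$. For a scalar component of $\beta$ and an increasing function $\varphi$, let $q^*_\tau$ be the bootstrap $\tau$-quantile of $\varphi(\hat\beta^*)$. The interval of Xu et al. (2026) is
$$
\left[\varphi^{-1}\big(2\varphi(\hat\beta)-q^*_{1-\tau/2}\big),\ \varphi^{-1}\big(2\varphi(\hat\beta)-q^*_{\tau/2}\big)\right]. \tag{2}
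$$
We call it the *basic interval* when $\varphi$ is the identity.

To see informally what can go wrong, suppose that a factor equals zero in the first half of the sample and one in the second. Suppose also that unit 1 has only $m$ zeros in the second half. Raising its fitted loading to $\kappa\sqrt N$ costs about $m\kappa\sqrt N$ in log-likelihood.

In the first half, the fitted factors are of order $N^{-1/2}$, and their signs can be changed at a bounded cost per period. If $\kappa$ is large, matching these signs to the outcomes of unit 1 fits those outcomes almost perfectly. The gain is of order $N$, so this pays when $m=o(\sqrt N)$. But the fitted factors enter the index of every other unit, and their distortion is passed on to $\hat\beta$.

## 3 Asymptotic theory

The assumptions involve a size parameter $L$, which may grow with $N$.

**Assumption 1 (Core).** $|X_{it}|\le L$ for all $i,t$. There are a set $I$ of units and a set $J$ of periods such that:

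(i) $|\alpha_i|\le L$, $|\gamma_t|\le L$ and $w_{it}\ge1/L$ for $i\in I$ and $t\in J$;

(ii) $\lambda_{\min}(\sum_{i\in I}\alpha_i\alpha_i')\ge N/L$ and $\lambda_{\min}(\sum_{t\in J}\gamma_t\gamma_t')\ge T/L$;

(iii) $\sum_{I\times J}(X_{it}'\delta+\Pi_{it})^2\ge NT|\delta|^2/L$ for every $\delta$ and every matrix $\Pi$ of rank at most $2d$.

Part (ii) is the strong factor condition, and part (iii) is a non-collinearity condition as in Moon and Weidner (2015). Effects outside the core $I\times J$ are not restricted. We measure the information on each effect against the core:
$$
\lambda_i=\lambda_{\min}\Big(\sum_{t\in J}w_{it}\gamma_t\gamma_t'\Big),\qquad
\lambda_t=\lambda_{\min}\Big(\sum_{i\in I}w_{it}\alpha_i\alpha_i'\Big).
$$

**Assumption 2 (Information).** All effects have norm at most $L$, $\sum_k\lambda_k^{-1}\le L$, and $\min_k\lambda_k\ge\lambda$.

With bounded indices, every $\lambda_k$ is of order $N$. Assumption 2 asks for roughly this order only in harmonic mean, and puts a separate floor $\lambda$ on the worst line. Let $\Theta(L,\lambda)$ be the set of parameters that satisfy both assumptions.

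Define
$$
V_i=\sum_tw_{it}\gamma_t\gamma_t',\qquad V_t=\sum_iw_{it}\alpha_i\alpha_i',\qquad
\sigma^2_{it}=\gamma_t'V_i^{-1}\gamma_t+\alpha_i'V_t^{-1}\alpha_i .
$$
Let $\widetilde X_{it}$ collect the residuals from the $w$-weighted projection of each covariate on arrays of the form $u_i'\gamma_t+\alpha_i'v_t$. The information matrix and score bias of Chen, Fernández-Val and Weidner (2021) are
$$
H=\sum_{i,t}w_{it}\widetilde X_{it}\widetilde X_{it}',\qquad
b=\sum_{i,t}w_{it}\big(p_{it}-\tfrac12\big)\sigma_{it}^2\widetilde X_{it},
$$
both evaluated at $\theta_0$.

**Theorem 3.1 (Uniform asymptotic normality).** *There is a constant $C_0=C_0(d,d_x)$ with the following property. Suppose that*
$$
L\ge\log N,\qquad \lambda\ge L^{C_0}\sqrt N. \tag{3}
$$
*Then, uniformly over $\theta_0\in\Theta(L,\lambda)$, the likelihood attains its supremum wpa1 and*
$$
H^{1/2}(\hat\beta-\beta_0-H^{-1}b)\to_d\mathcal N(0,\mathbb I).
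$$

**Theorem 3.2 (Bootstrap consistency).** *Under (3), uniformly over $\theta_0\in\Theta(L,\lambda)$,*
$$
\sup_{S}\left|\mathbb P_{\hat\theta}(\hat\beta^*-\hat\beta\in S)-\mathbb P_{\theta_0}(\hat\beta-\beta_0\in S)\right|\to_p0,
$$
*where $S$ ranges over convex Borel sets. The basic interval has coverage tending to $1-\tau$.*

These theorems cover the four logit designs of Xu et al. (2026), whose Gaussian effects and covariates are unbounded. Take as core the lines whose latent vectors are bounded by a constant. Wpa1, the index is $O(\sqrt{\log N})$ whenever $i\in I$ or $t\in J$. We may therefore set $L=\exp(C\sqrt{\log N})$ and $\lambda=N/L$.

The factor $\sqrt N$ in (3) is sharp. To show this, let $d=d_x=1$ and $\beta_0=1$, and let $T=N$ be even. Split the periods into halves $\mathcal T_0$ and $\mathcal T_1$, and set
$$
\gamma_t=\mathbf 1\{t\in\mathcal T_1\},\qquad \alpha_i=1\quad(i\ge2).
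$$
On $\mathcal T_1$, let $X_{it}=0$. On $\mathcal T_0$, let $X_{1t}=\varepsilon$, and let the other $X_{it}$ be independent signs with mean $\varepsilon$. When $\alpha_1=O(\log N)$, this design has a strong factor and a bounded, non-collinear covariate. For $\alpha_1\ge0$, the information $\lambda_1$ on unit 1 is of order $Ne^{-\alpha_1}$.

**Theorem 3.3 (Breakdown caused by one unit).** *For every sufficiently small $\varepsilon>0$, the following hold for almost every realization of the covariates.*

*(i) If $0\le\alpha_1\le\frac12\log N-(C_0+1)\log\log N$, the conclusions of Theorems 3.1 and 3.2 hold.*

*(ii) If $\alpha_1-\frac12\log N\to\infty$, there are constants $c_0<c_1<0$, depending only on $\varepsilon$, such that*
$$
\sqrt N(\hat\beta-\beta_0)\to_pc_0,\qquad \sqrt N(\hat\beta^*-\hat\beta)\to_pc_1 .
$$
*Moreover, $c_1/c_0\to1/\sqrt2$ as $\varepsilon\downarrow0$. The interval (2) has coverage tending to zero for every $\tau\in(0,1)$ and every increasing, continuously differentiable $\varphi$ with $\varphi'(\beta_0)>0$. If also $\alpha_1\le\frac34\log N$, the sample likelihood attains its supremum wpa1.*

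No correction of smaller order than $N^{-1/2}$ can remove this bias. The rate is also essentially the worst possible. Under Assumption 1 alone, with $L=\log N$, Lemmas B.1 and B.2 give $|\hat\beta-\beta_0|\le(\log N)^CN^{-1/2}$ wpa1.

## 4 Implementation

We now give a procedure that does not need Assumption 2. By Theorem 3.3, it is not enough to remove most of the extreme lines. Let $n=\lceil N/\log N\rceil$, and choose $K=K_N\to\infty$ with $K^4=o(\log N)$.

**Algorithm 1 (Screened bootstrap).**

1. Draw $n$ pilot units and $n$ pilot periods at random. Compute a near-maximizer $\tilde\theta$ on the $n\times n$ pilot block.
2. While the block contains a cell with $|\tilde\alpha_i'\tilde\gamma_t|>K$, delete the row and the column of one such cell. Call the remaining block $I_1\times J_1$.
3. For each non-pilot unit $i$, run a logit regression of $(Y_{it})_{t\in J_1}$ on $\tilde\gamma_t$, with offset $X_{it}'\tilde\beta$. Retain the unit if a maximizer $\tilde\alpha_i$ exists and $\max_{t\in J_1}|\tilde\alpha_i'\tilde\gamma_t|\le K^2$. Screen the non-pilot periods in the same way, using $I_1$.
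4. On the panel of retained units and periods, compute the MLE $\hat\beta_S$ and its basic bootstrap interval. Keep the selection fixed across bootstrap samples.

**Assumption 3 (Unrestricted tails).** For a constant $M\ge1$, Assumption 1 holds with $L=M$, and $|\beta|\le M$. At most a fraction $\pi=1/(24M^3)$ of the units, and of the periods, have effects of norm larger than $\sqrt K/2$.

Nothing is assumed about the exceptional effects. Suppose, for example, that the covariates are bounded and satisfy Assumption 1(iii) on the full panel with a fixed constant. Suppose also that the empirical distributions of the loadings and factors converge weakly to laws whose supports span $\mathbb R^d$. Take as core the lines with effects below a large constant. It omits an arbitrarily small fraction of the lines, so Assumption 3 holds for some $M$. No moment of either law is needed. The design of Theorem 3.3 satisfies the assumption for every $\alpha_1$.

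Let $H_S$ and $b_S$ be $H$ and $b$ for the retained panel. Let $H^{(M')}$ be the information in the infeasible panel of all lines whose true effects have norm at most $M'$.

**Theorem 4.1 (Inference with unrestricted tails).** *The following hold uniformly over the parameters that satisfy Assumption 3.*

*(i) $H_S^{1/2}(\hat\beta_S-\beta_0-H_S^{-1}b_S)\to_d\mathcal N(0,\mathbb I)$. The interval of Algorithm 1 has coverage tending to $1-\tau$ and length $O_p((NT)^{-1/2})$.*

*(ii) For every fixed $M'\ge M$, $H_S\succeq(1-o_p(1))H^{(M')}$. In particular, if all effects are bounded, screening entails no first-order loss of efficiency.*

## 5 Conclusion

In the logit model with interactive effects, the global maximizer of the likelihood can distort the factors in order to fit a single unit. This becomes profitable when the information on that unit falls to about $\sqrt N$. Above the threshold the parametric bootstrap is valid, and below it the coverage can tend to zero. Screening restores validity without tail conditions.

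The results are asymptotic and concern the slope coefficients. We have not studied the finite-sample choice of $n$ and $K$, or the computation of the pilot estimator. The threshold for the probit model remains open. It may differ, because the probit log-likelihood penalizes misclassification quadratically.

# Appendix

Appendix A derives the theorems from the lemmas of Appendix B. Appendix B does not use Appendix A and can be read first. Both use the following notation.

We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le L^Cy$ for large $N$, where $C$ does not depend on $C_0$. The stochastic version is $\tilde O_p$. Since $\lambda_k\le L^2\max(N,T)$, condition (3) with large $C_0$ makes each power of $L$ below negligible relative to both $\lambda/\sqrt N$ and $N^{1/8}$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|Z\|_w^2=\sum w_{it}Z_{it}^2$. We put $x_\pm=\max(\pm x,0)$ and $\rho=N/\sqrt\lambda$.

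Let $\chi(x)=\min(|x|^2,1)$ and $\psi(x)=\min(|x|^2,|x|)$. Each $f\in\{\chi,\psi\}$ satisfies $f(x+y)\le4f(x)+4f(y)$ and
$$
f(r'x)\ge B^{-2}(r'x/|r|)^2f(r)\qquad\text{if }|x|\le B,\ B\ge1. \tag{4}
$$
Because $|\Lambda''|\le\Lambda'$,
$$
e^{-|x|}\le\frac{\Lambda'(z+x)}{\Lambda'(z)}\le e^{|x|},\qquad |\Lambda(z+x)-\Lambda(z)|\ge\tfrac13\Lambda'(z)\min(|x|,1). \tag{5}
$$

We write $\theta$ for the true parameter, and set
$$
s=Y-p,\qquad a_i=V_i^{-1}\sum_ts_{it}\gamma_t,\qquad g_t=V_t^{-1}\sum_is_{it}\alpha_i,\qquad\theta^1=(\beta,\alpha+a,\gamma+g).
$$
Superscripts and accents on $z,p,w,s$ indicate the point of evaluation. For a candidate $\tilde\theta$, let $\delta=\tilde\beta-\beta$. Unless stated otherwise, $r_k$ is the effect of line $k$ under $\tilde\theta$ minus its effect under $\theta^1$. Define
$$
\mathcal E=N^2|\delta|^2+\sum_k\lambda_k\psi(r_k),\qquad D=\sum_{i,t}D_{it},
$$
where $D_{it}=\mathrm{KL}(\mathrm{Ber}(p^1_{it})\,\|\,\mathrm{Ber}(\tilde p_{it}))$. Integrating (5) twice gives
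$$
D_{it}\ge\tfrac13w^1_{it}\,\psi(\tilde z_{it}-z^1_{it}). \tag{6}
$$
We call $\tilde\theta$ *competitive* if $\mathcal L(\tilde\theta)\ge\mathcal L(\theta)-N\log N$.

## A Proofs of the main results

**Proof of Theorem 3.1.** The supremum is attained by Lemma B.4. By Lemma B.5,
$$
H^{1/2}(\hat\beta-\beta-H^{-1}b)=H^{-1/2}\sum_{i,t}s_{it}\widetilde X_{it}+\tilde O_p(\lambda^{-1/2}).
$$
The first term on the right has identity covariance, and its summands are independent, centered and $\tilde O(\lambda^{-1/2})$. Lindeberg's theorem applies along every sequence in $\Theta(L,\lambda)$. ∎

**Proof of Theorem 3.2.** By Lemmas B.3 and B.4, wpa1 we can normalize $\hat\theta$ so that $|\hat\beta-\beta|\lesssim1/N$ and each effect has error $\tilde O(\lambda_k^{-1/2})$. Lemma B.3(c) then gives $\hat\theta\in\Theta(2L,\lambda/2)$. After enlarging $C_0$, Theorem 3.1 applies to this class too.

Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962). The two laws in the theorem are therefore uniformly approximated by $\mathcal N(H^{-1}b,H^{-1})$ and $\mathcal N(\hat H^{-1}\hat b,\hat H^{-1})$, where $\hat H,\hat b$ are evaluated at $\hat\theta$. We compare these laws.

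Let $X$ be a unit-length combination of the covariates. Write $\widetilde X=X-u\gamma'-\alpha v'$ as in Lemma B.5, and let $\hat X$ be the corresponding residual at $\hat\theta$. Put $X^\circ=X-u\hat\gamma'-\hat\alpha v'$, so that $\|X^\circ-\widetilde X\|\lesssim\rho$. By Pythagoras' theorem and Lemma B.3(c),
$$
\|\hat X\|^2_{\hat w}+\|X^\circ-\hat X\|^2_{\hat w}=\|X^\circ\|^2_{\hat w}=\|\widetilde X\|^2_w+\tilde O(N\rho).
$$
Exchanging $\theta$ and $\hat\theta$ gives $\|\widetilde X\|_w^2\le\|\hat X\|_{\hat w}^2+\tilde O(N\rho)$. Hence
$$
\|\hat H-H\|\lesssim N^2\lambda^{-1/2},\qquad\|\hat X-\widetilde X\|_w\lesssim N\lambda^{-1/4}.
$$
Since $\sum_tw_{it}\gamma_t'V_i^{-1}\gamma_t=d$, and likewise for periods, $\|\sigma^2\|_w^2\lesssim\sum_k\lambda_k^{-1}\lesssim1$. Lemma B.3(c) and the inequality $2xy\le\lambda^{-1/2}x^2+\lambda^{1/2}y^2$ give
$$
|\hat\sigma^2_{it}-\sigma_{it}^2|\lesssim\lambda^{-1/2}\sigma^2_{it}+\lambda^{1/2}/(\lambda_i\lambda_t),
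$$
so $\|\hat\sigma^2-\sigma^2\|_w\lesssim\lambda^{-1/2}$. By Cauchy–Schwarz, $|b|\lesssim N$ and $|\hat b-b|\lesssim N\lambda^{-1/4}$. As $\lambda_{\min}(H)\gtrsim N^2$, the total variation distance between the two normal laws tends to zero. Coverage follows from convergence of the standardized quantiles. ∎

The next lemma treats the original and bootstrap samples of Theorem 3.3 together. Almost surely, the column means of the block of random signs converge uniformly to $\varepsilon$, and the centered block has operator norm $O(\sqrt N)$. We fix such covariates. They satisfy Assumption 1(iii) on the panel without unit 1.

In the lemma, $\theta^1$, $r$, $D$ and $\mathcal E$ refer to the panel without unit 1, and $L=\log N$. Let $\mathcal L_1$ be the log-likelihood of unit 1. Put $w_0=\Lambda'(1)$, $y_t=2Y_{1t}-1$ and $\eta_t=y_t\sqrt{w_0N}\gamma^1_t$. For a candidate $\tilde\theta$, put
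$$
h=\sqrt{w_0N}\,\delta,\qquad\kappa=\frac{\tilde\alpha_1}{\sqrt{w_0N}},\qquad x_t=y_t\sqrt{w_0N}\,\tilde\gamma_t,\qquad m_t=\eta_t-\varepsilon y_th .
$$

**Lemma A.1.** *Let $\varepsilon$ be smaller than an absolute constant. Let the true parameters satisfy $\beta\to1$, $\max_{i\ge2}|\alpha_i-1|\to0$ and $\max_t|\gamma_t-\mathbf 1\{t\in\mathcal T_1\}|\to0$. Suppose that:*

*(a) unit 1 has $o_p(\sqrt N)$ zeros in $\mathcal T_1$;*

*(b) the empirical law of $(y_t,\eta_t)_{t\in\mathcal T_0}$ converges in probability, in quadratic Wasserstein distance, to the law of $(y,\eta)$. Here $\eta=c+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $(y,c)$, $c\ge0$, $\mathbb P(c=0)\ge1/3$ and $\mathbb Ec\le0.41$.*

*Let $h_*$ be the unique minimizer of*
$$
\Psi(h)=\tfrac12(1-\varepsilon^2)h^2+\tfrac12\mathbb E(\eta-\varepsilon yh)_-^2 .
$$
*Then any near-maximizers can be normalized so that, in probability,*
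$$
h\to h_*,\quad\kappa\to\infty,\quad\max_k|r_k|\to0,\quad\frac{\mathcal L_1(\tilde\theta)}N\to0,\quad\frac1N\sum_{t\in\mathcal T_0}\{x_t-(m_t)_+\}^2\to0 .
$$

*Proof.* It suffices to argue deterministically, along outcomes for which (a), (b) and the conclusions of Lemmas B.3 and B.4 hold. Without unit 1, every $\lambda_k$ is of order $N$. Define the cost $\mathcal K=D-\mathcal L_1$, a sum of nonnegative terms. By Lemma B.4(a), the full log-likelihood equals a constant minus $\mathcal K$, up to $\tilde O(\sqrt N)$, wherever $\mathcal E\lesssim N$.

*Step 1: reduction.* We have $\mathcal L_1\le0$, and setting $\alpha_1=0$ in $\theta$ gives $\mathcal L_1=-O(N)$. A near-maximizer is therefore competitive in the panel without unit 1. Lemma B.4(b) gives $\mathcal E\lesssim N$, so $|\delta|\lesssim N^{-1/2}$ and $\sum_k|r_k|^2\lesssim1$. Comparison with $\theta^1$ and a zero loading for unit 1 gives $\mathcal K=O(N)$.

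Call a line *deviant* if $|r_k|>N^{-1/4}$. There are $\tilde O(\sqrt N)$ such lines. Let $\mathcal T_0'$ be the non-deviant periods of $\mathcal T_0$. For non-deviant $i$ and $t\in\mathcal T_0'$,
$$
\tilde z_{it}-z^1_{it}=X_{it}\delta+\tilde\alpha_ir_t+r_i\gamma_t^1
$$
tends to zero uniformly. Thus $D_{it}=(1+o(1))w_0(\tilde z_{it}-z^1_{it})^2/2$. The array $r_i\gamma^1_t$ has norm $\tilde O(1)$ on these cells, since $\sum_{\mathcal T_0}(\gamma_t^1)^2=O(1)$ by (b). The Gram matrix of $(X_{it},\tilde\alpha_i)$ over $i$, divided by $N$, converges uniformly in $t$ to the matrix with diagonal $1$ and off-diagonal $\varepsilon$. These cells therefore contribute $\sum_{\mathcal T_0'}q_t+o(N)$ to $D$, where
$$
q_t=\tfrac12(1-\varepsilon^2)h^2+\tfrac12(x_t-m_t)^2 .
$$
Consequently,
$$
\mathcal K\ge\sum_{t\in\mathcal T_0'}\left\{q_t+\log\big(1+e^{-\varepsilon y_t\tilde\beta-\kappa x_t}\big)\right\}-o(N). \tag{7}
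$$

*Step 2: upper bound.* Fix $\zeta>0$. Consider the candidate with $h=h_*$, $\kappa=\zeta^{-2}$, $x_t=(m_t)_++\zeta$ on $\mathcal T_0$, and all other $r_k$ equal to zero. It has $\mathcal E=O(N)$ and $\max_k|r_k|\to0$, so $D=\sum_{\mathcal T_0}q_t+o(N)$. Unit 1 costs $o(N)$ on $\mathcal T_1$ by (a), and at most $\log(1+e^{1-1/\zeta})$ per period of $\mathcal T_0$. Letting $\zeta\downarrow0$, we find that near-maximizers satisfy
$$
\limsup2\mathcal K/N\le\Psi(h_*)\le\Psi(0)\le\tfrac14. \tag{8}
$$
By (7), eventually $|h|\le1$. Also $\tilde\alpha_1\ge-O(1)$, because most $t\in\mathcal T_1$ have $Y_{1t}=1$ and $\tilde\gamma_t\ge1/2$. Pass to a subsequence along which $h\to\bar h$ and $\kappa\to\bar\kappa\in[0,\infty]$.

*Step 3: $\bar\kappa$ is infinite.* Let $\mathrm{Ent}(\nu)=-\nu\log\nu-(1-\nu)\log(1-\nu)$. For $\nu\in[0,1]$ we have $\log(1+e^{-z})\ge\mathrm{Ent}(\nu)-\nu z$. Completing the square,
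$$
\tfrac12(x-m)^2+\log\big(1+e^{-\varepsilon y\tilde\beta-\kappa x}\big)\ge\mathrm{Ent}(\nu)-2\varepsilon\nu-\nu\kappa m-\tfrac12\nu^2\kappa^2+\tfrac12(x-m-\nu\kappa)^2. \tag{9}
$$
If $\bar\kappa\le3/2$, take $\nu=1/4$. Then (7) gives
$$
\liminf2\mathcal K/N\ge0.562-\tfrac38(0.41)-\tfrac9{128}-\varepsilon>\tfrac14,
$$
which contradicts (8).

Otherwise take $\nu=\min(m_-/\kappa,1)$. Then $-\nu\kappa m-\frac12\nu^2\kappa^2=\frac12m_-^2-\frac12(m_--\kappa)_+^2$. If $\bar\kappa$ is finite, we obtain $\liminf2\mathcal K/N\ge\Psi(\bar h)+\Gamma$, where
$$
\Gamma=\mathbb E\left[\mathrm{Ent}(\nu)-\tfrac12(m_--\bar\kappa)_+^2\right]-2\varepsilon\,\mathbb E\nu,\qquad m=\eta-\varepsilon y\bar h,\qquad\nu=\min(m_-/\bar\kappa,1).
$$
We show that $\Gamma>0$. Let $\phi$ be the standard normal density. Given $(y,c)$, the variable $m_-$ has density $\phi(x+c')$ on $x>0$, where $c'=c-\varepsilon y\bar h\ge-\varepsilon$. The ratio $R(x)=\phi(x+c')/\phi(x-\varepsilon)$ is nonincreasing. Moreover, $\mathrm{Ent}(\nu)\ge\nu$ for $\nu\le1/2$, and
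$$
\int_{\bar\kappa}^\infty(x-\bar\kappa)^2\phi(x-\varepsilon)\,dx\le\frac{2\phi(\bar\kappa-\varepsilon)}{(\bar\kappa-\varepsilon)^3}.
$$
It follows that
$$
\bar\kappa\,\mathbb E\left[\mathrm{Ent}(\nu)-\tfrac12(m_--\bar\kappa)_+^2\,\middle|\,y,c\right]\ge R(1)\left\{\int_0^{3/4}x\phi(x-\varepsilon)\,dx-\frac{\bar\kappa\,\phi(\bar\kappa-\varepsilon)}{(\bar\kappa-\varepsilon)^3}\right\}.
$$
The term in braces increases with $\bar\kappa$. At $\bar\kappa=3/2$ and $\varepsilon=0$ it equals $\phi(0)-\phi(3/4)-\frac49\phi(3/2)>0.04$. On $\{c=0\}$ we have $R(1)=1-O(\varepsilon)$. Also $\bar\kappa\,\mathbb E\nu\le\mathbb Em_-\le1$. Hence $\bar\kappa\Gamma\ge0.04/3-O(\varepsilon)>0$, again contradicting (8).

*Step 4: conclusion.* With $\bar\kappa=\infty$, the same choice of $\nu$ and the uniform integrability of $m_t^2$ give
$$
\Psi(\bar h)+\limsup\frac1N\sum_{\mathcal T_0'}\{x_t-(m_t)_+\}^2\le\Psi(h_*).
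$$
Thus $\bar h=h_*$ and the sum is $o(N)$. It follows that $\sum_{\mathcal T_0'}q_t=N\Psi(h_*)/2+o(N)$. By (8), all remaining terms of $\mathcal K$ total $o(N)$. These include $-\mathcal L_1$ and the cells of deviant lines.

By (6), a deviant period costs at least $C^{-1}N\psi(r_t)-\tilde O(1)$ in its cells with non-deviant units, where $C$ is a constant. The same bound holds for a deviant unit in its cells with non-deviant periods of $\mathcal T_1$. Since $N\psi(r_k)\ge\sqrt N$ for deviant lines, the sum of $\psi(r_k)$ over them tends to zero. This gives $\max_k|r_k|\to0$. Together with uniform integrability, it also extends the mean-square bound from $\mathcal T_0'$ to $\mathcal T_0$. ∎

**Proof of Theorem 3.3.** For (i), take $I=\{2,\dots,N\}$, let $J$ contain all periods, and set $L=\log N$. Unit 1 has information at least $Ne^{-\alpha_1}/8$, and every other line has information of order $N$. Thus (3) holds.

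For (ii), first apply Lemma A.1 to the sample. The expected number of zeros of unit 1 in $\mathcal T_1$ is at most $Ne^{-\alpha_1}=o(\sqrt N)$. The variables $\sqrt{w_0N}g_t$ are independent of each other and of unit 1. They are uniformly asymptotically standard normal, with bounded fourth moments. So (b) holds with $c=0$ and $\mathbb Ey=\tanh(\varepsilon/2)$. Denote the minimizer of $\Psi$ by $h_0$.

Next condition on samples along which the conclusions of the lemma hold, and apply it with true parameter $\hat\theta$. Condition (a) holds because $\hat\alpha_1\hat\gamma_t\ge\sqrt N$ on $\mathcal T_1$. The expected number of periods with $Y^*_{1t}\ne Y_{1t}$ is at most $-\mathcal L_1(\hat\theta)=o(N)$. Furthermore,
$$
\eta_t^*=y_t^*y_tx_t+y_t^*\sqrt{w_0N}g_t^*,
$$
where the $g_t^*$ have the properties just listed for the $g_t$. Hence (b) holds with $c=(\xi_0-\varepsilon yh_0)_+$, where $\xi_0$ is standard normal and independent of $(y,\xi)$. Denote the new minimizer by $h_1$.

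The first-order condition for $\Psi$ is $(1-\varepsilon^2)h=-\varepsilon\,\mathbb E[y(\eta-\varepsilon yh)_-]$. It implies $h=-\varepsilon\,\mathbb E[y\eta_-](1+O(\varepsilon^2))$. Now $\mathbb E\xi_-=\phi(0)$, and integration in polar coordinates gives $\mathbb E((\xi_0)_++\xi)_-=\phi(0)/\sqrt2$. Therefore
$$
h_0=-\frac{\phi(0)}2\varepsilon^2+O(\varepsilon^4),\qquad h_1=-\frac{\phi(0)}{2\sqrt2}\varepsilon^2+O(\varepsilon^4).
$$
Set $c_j=h_j/\sqrt{w_0}$. Both endpoints of (2) equal $\beta_0+(c_0-c_1)N^{-1/2}+o_p(N^{-1/2})$, so the coverage tends to zero.

Finally, if $\alpha_1\le\frac34\log N$, then wpa1 unit 1 has both outcomes in $\mathcal T_1$. Normalized near-maximizers have $\tilde\gamma_t\ge1/2$ on $\mathcal T_1$, and all their coordinates other than $\tilde\alpha_1$ are bounded. For given $N$, the two outcomes then bound $\tilde\alpha_1$ too. The supremum is attained by compactness. ∎

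**Proof of Theorem 4.1.** Let $L=\exp(K^2\sqrt{\log N})$. Then $L=N^{o(1)}$, and $e^{CK^4}\le L$ eventually for each $C$. Call a line *moderate* if its effect has norm at most $\sqrt K/2$. In this proof, $r_k$ is measured from the true effect. All statements hold wpa1.

*Step 1: the pilot block.* The pilot lines in $I$ and $J$ satisfy Assumption 1 with constant $2M$. Part (ii) follows from the law of large numbers. For part (iii), fix a unit vector $\delta$, and let $Z_{it}=X_{it}'\delta$ on $I\times J$ and zero elsewhere. The condition says that the trace of $Z'Z/(NT)$, minus its $2d$ largest eigenvalues, is at least $1/M$. Sampling $n$ rows and rescaling changes this matrix by $O_p(n^{-1/2})$ in norm and in trace, by a variance calculation. The same holds when we then sample columns and use the transposed matrix. Weyl's inequality and a finite net over $\delta$ give the claim.

Enlarge the pilot core to all moderate pilot lines. Assumption 1 then holds with size $L$. Lemmas B.1 and B.2, with (5), give after normalization
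$$
\sum_{\text{pilot block}}(\tilde p_{it}-p_{it})^2\lesssim n,\qquad|\tilde\beta-\beta|\lesssim n^{-1/2},\qquad\sum_{k\text{ moderate, pilot}}\chi(r_k)\lesssim1 .
$$
Call a moderate pilot line *accurate* if $|r_k|\le1$. At most $5\pi n$ pilot lines are not accurate. A cell between accurate lines has $|\tilde\alpha_i'\tilde\gamma_t|\le K$, so the algorithm deletes at most $5\pi n$ rows and as many columns.

Let $I_2$ and $J_2$ be the accurate lines in $I\cap I_1$ and $J\cap J_1$. Then
$$
\lambda_{\min}\Big(\sum_{I_2}\alpha_i\alpha_i'\Big)\ge\frac n{2M}-6\pi nM^2=\frac n{4M}.
$$
The same bound holds for $\tilde\alpha_i$ with $n/(5M)$, and both bounds hold for $J_2$. Hence fitted effects have norm $O(K)$ on $I_1$ and $J_1$, and $O(K^2)$ on retained lines.

For $i\in I_2$ and $t\in J_1$, we have $|\tilde z_{it}|=O(K)$ and
$$
\alpha_i'r_t=\tilde z_{it}-z_{it}-X_{it}'(\tilde\beta-\beta)-r_i'\tilde\gamma_t .
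$$
Apply (4), and apply (5) at $\tilde z_{it}$. This gives $n\chi(r_t)\lesssim1+\sum_{I_2}(\tilde p_{it}-p_{it})^2$, so $\sum_{J_1}\chi(r_t)\lesssim1$. Thus $J_3=\{t\in J_1:|r_t|\le1\}$ contains $J_2$, omits $\tilde O(1)$ periods of $J_1$, and satisfies $\sum_{J_3}|r_t|\lesssim\sqrt n$.

*Step 2: screening.* Let $S_i(x)$ be the score of the logit regression for a non-pilot unit $i$ at coefficient $x$. The outcomes of this unit are independent of the pilot block. Hoeffding's inequality and Step 1 give, uniformly in $i$ and $|x|=O(K^2)$,
$$
S_i(x)=\sum_{t\in J_3}\{p_{it}-\Lambda(X_{it}'\beta+x'\gamma_t)\}\gamma_t+\tilde O(\sqrt n).
$$
Multiply by $e=(\alpha_i-x)/|\alpha_i-x|$. Each summand becomes nonnegative, however large $\alpha_i$ is. Keeping those in $J_2$ and using (5),
$$
e'S_i(x)\ge L^{-C}n\min(|\alpha_i-x|,1)-L^C\sqrt n. \tag{10}
$$
If $i$ is retained, then $S_i(\tilde\alpha_i)=0$. By (10), $|\alpha_i-\tilde\alpha_i|<1$, so $|\alpha_i|=O(K^2)$. If $i$ is moderate, (10) shows that the concave objective has its maximizer within distance one of $\alpha_i$. Then $\max_{J_1}|\tilde\alpha_i'\tilde\gamma_t|=O(K^{3/2})$, and $i$ is retained. The same holds for periods.

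*Step 3: inference.* The retained panel has indices $O(K^4)$, and contains $I\times J$ except for $o(N)$ lines. Taken as its own core, it belongs to $\Theta(L^3,N/L^3)$. Its outcomes were not used in the selection. Theorems 3.1 and 3.2 therefore apply conditionally on the selection.

*Step 4: efficiency.* For a unit vector $\delta$, the quantity $\delta'H\delta$ is a minimized sum of squares, so it increases when lines are added. Let $H^-$ be the information in the panel of non-pilot lines with effects of norm at most $M'$. Then $H_S\succeq H^-$.

That panel is its own core with a constant size parameter. By the first paragraph of the proof of Lemma B.5, its projection coefficients satisfy $\|u\|^2+\|v\|^2=O(N)$. Extending them by zero to the pilot lines shows that $\delta'H^{(M')}\delta\le\delta'H^-\delta+O(nN)$. Since $\lambda_{\min}(H^{(M')})\ge NT/M^2$, part (ii) follows, and so does the bound on the length. ∎

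## B Uniform expansion for the logit model

### B.1 Auxiliary lemmas

The first lemma combines the bracketing argument of Wong and Shen (1995) with a count of sign patterns. Gao et al. (2023, Lemma 2.1) give a related bound on fitted probabilities.

**Lemma B.1.** *Let $\theta$ be arbitrary. Wpa1, for every $\tilde\theta$ and every set $S$ of cells that is a rectangle or the complement of one,*
$$
\sum_S\{\ell_{it}(\tilde z_{it})-\ell_{it}(z_{it})\}\le CN\log N-\sum_S(\tilde p_{it}-p_{it})^2 .
$$
*Here a rectangle is any product of a set of units and a set of periods. In particular, a competitive $\tilde\theta$ has $\|\tilde p-p\|^2=O(N\log N)$, and the left side is at least $-O(N\log N)$ for every rectangle.*

*Proof.* By Warren (1968), $m$ polynomials of degree at most two in $v\le m$ variables have at most $(8em/v)^v$ strict sign patterns. Apply this to the polynomials $\tilde z_{it}-\Lambda^{-1}(j/N^2)$, $1\le j<N^2$. There are $\exp(O(N\log N))$ patterns. By continuity, it suffices to consider points at which none of the polynomials vanishes.

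Choose a representative $\bar\theta$ of each pattern. Any $\tilde\theta$ with that pattern has $|\tilde p_{it}-\bar p_{it}|\le N^{-2}$. Let $f_{it}$ and $\bar f_{it}$ be the Bernoulli mass functions under $\theta$ and $\bar\theta$. The likelihood ratio of $\tilde\theta$ in a cell is at most $U_{it}=(\bar f_{it}(Y_{it})+N^{-2})/f_{it}(Y_{it})$, and
$$
\mathbb E\,U_{it}^{1/2}\le1-\tfrac12(\bar p_{it}-p_{it})^2+2/N .
$$
By Markov's inequality, $\sum_S\log U_{it}\le2x+4T-\sum_S(\bar p_{it}-p_{it})^2$ except with probability $e^{-x}$. Take $x$ to be a large multiple of $N\log N$, and use a union bound over the patterns and the at most $2^{N+T+1}$ sets. Replacing $\bar p$ by $\tilde p$ costs $O(1)$. The last assertion follows by applying the bound to the full panel and to complements. ∎

The next lemma turns a bound on truncated errors into a bound on parameters. Its proof uses maximal-volume bases (Awerbuch and Kleinberg, 2008). The sampling step is a metric analogue of arguments that find constant submatrices in low-rank matrices (Singer and Sudan, 2022).

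**Lemma B.2.** *Let $\theta$ satisfy Assumption 1, with $L\ge\log N$ at most a sufficiently small power of $N$. Let $\tilde\theta$ be such that $Q=\sum_{I\times J}\chi(\tilde z_{it}-z_{it})\lesssim N$. Then $\tilde\theta$ can be normalized so that, with $r_k$ measured from $\theta$,*
$$
N^2|\delta|^2+N\sum_{k\in I\cup J}\chi(r_k)\lesssim Q .
$$

*Proof.* Let $\Delta=\tilde z-z$, and let $\Pi=\tilde\alpha\tilde\gamma'-\alpha\gamma'$ on $I\times J$. It has rank at most $2d$. At most $Q$ cells have $|\Delta_{it}|>1$, and elsewhere $|\Pi_{it}|\le1+L|\delta|$.

Draw $m=\lceil\sqrt N\rceil$ rows independently and uniformly from $I$. Let $J'$ be the columns of $J$ in which all sampled rows have $|\Delta_{it}|\le1$. Since $|I|\gtrsim N$, we have $\mathbb E|J\setminus J'|\le mQ/|I|\lesssim\sqrt N$.

Let $I'$ index the rows of $\Pi$ that are combinations of at most $2d$ sampled rows with coefficients in $[-1,1]$. Among any $m+1$ rows, choose a basis of their span with maximal volume. By Cramer's rule, all the others are such combinations of this basis. Exchangeability then gives $\mathbb E|I\setminus I'|\le2d|I|/(m+1)$. Fix a draw that omits $\tilde O(\sqrt N)$ lines in total.

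On $I'\times J'$ we have $|\Delta_{it}|\lesssim1+|\delta|$, so $\sum_{I'\times J'}\Delta_{it}^2\lesssim(1+|\delta|^2)Q$. Apply Assumption 1(iii) to $\Pi_{I'J'}$ padded with zeros:
$$
N^2|\delta|^2\lesssim(1+|\delta|^2)Q+N^{3/2}|\delta|^2 .
$$
Hence $N^2|\delta|^2\lesssim Q$, and then $\|\Pi_{I'J'}\|^2\lesssim Q$.

Assumption 1(ii) holds on $I'$ and $J'$ with $2L$. Set $R=\tilde\gamma_{J'}'\gamma_{J'}(\gamma_{J'}'\gamma_{J'})^{-1}$. Then
$$
\tilde\alpha_{I'}R-\alpha_{I'}=\Pi_{I'J'}\gamma_{J'}(\gamma_{J'}'\gamma_{J'})^{-1}
$$
has squared norm $\tilde O(Q/N)=\tilde O(1)$. So $\tilde\alpha_{I'}R$ has rank $d$, and we may normalize by $R$. Now $|\tilde\alpha_i|\lesssim1$ on $I'$, and $\lambda_{\min}(\sum_{I'}\tilde\alpha_i\tilde\alpha_i')\gtrsim N$.

For every $t\in J$, we have $\tilde\alpha_i'r_t=\Delta_{it}-X_{it}'\delta-r_i'\gamma_t$. By (4),
$$
N\chi(r_t)\lesssim\sum_{i\in I'}\chi(\Delta_{it})+Q/N .
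$$
Summing proves the bound for periods. The set $\{t\in J:|r_t|\le1\}$ therefore omits $\tilde O(1)$ periods, and on it $\sum|r_t|^2\lesssim Q/N$. Repeating the last argument with this set in place of $I'$ proves the bound for units. ∎

From now on, $\theta\in\Theta(L,\lambda)$ and (3) holds. Write $\Delta^1=z^1-z$.

**Lemma B.3.** *Statements (a) and (b) hold wpa1, and (c) is deterministic.*

*(a) $|a_i|^2\lesssim1/\lambda_i$ and $|g_t|^2\lesssim1/\lambda_t$. The sum of $w_{it}(\Delta^1_{it})^2$ along each line is $\tilde O(1)$, and $\sum_{i,t}w_{it}(\Delta^1_{it})^4\lesssim1$.*

*(b) At $\theta^1$, the gradient of $\mathcal L$ is $\tilde O(1)$ in each effect and $\tilde O(N)$ in $\beta$. Also $\|s^1\|_{\rm op}$, $|\sum_{t\in J}s^1_{it}\gamma^1_t|$ and $|\sum_{i\in I}s^1_{it}\alpha^1_i|$ are $\tilde O(\sqrt N)$.*

*(c) Change $\beta$ by $\tilde O(1/N)$ and each effect by $\tilde O(\lambda_k^{-1/2})$. Then $w_{it}$, $\lambda_k$ and $V_k$ change by factors $1+\tilde O(\lambda^{-1/2})$, the last in the positive semidefinite order. The new point lies in $\Theta(2L,\lambda/2)$.*

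*Proof.* Let $q=\lceil\log N\rceil$. A bound on an $L^q$ norm holds, up to a constant factor, with probability $1-N^{-4}$. For independent centered variables, we use the Marcinkiewicz–Zygmund inequality $\|\sum\xi_j\|_{L^q}^2\le Cq\sum\|\xi_j\|_{L^q}^2$.

(a) The vector $V_i^{1/2}a_i$ has identity covariance and is a sum of independent terms bounded by one. Bernstein's inequality gives $\|V_i^{1/2}a_i\|_{L^q}\lesssim1$, and likewise for $g_t$. This proves the first bounds, and shows that $\|a\|,\|g\|\lesssim1$. The line sums follow from $\Delta^1_{it}=a_i'\gamma_t+(\alpha_i+a_i)'g_t$ and its counterpart for periods. The last bound follows from $(\Delta^1_{it})^2\lesssim1/\lambda_i+1/\lambda_t$.

(b) We have $s^1=s-w\Delta^1+O(w(\Delta^1)^2)$ in each cell. By (a) and the definition of $a_i$,
$$
\sum_ts^1_{it}\gamma^1_t=\sum_ts_{it}g_t-\Big(\sum_tw_{it}\gamma_tg_t'\Big)(\alpha_i+a_i)+\tilde O(1).
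$$
In both sums the terms are independent over $t$, with means $\tilde O(1/\lambda_t)$ and $L^q$ norms $\tilde O(\lambda_t^{-1/2})$. Both are therefore $\tilde O(1)$. Periods are treated in the same way.

The gradient in $\beta$ is $\sum_{i,t}X_{it}(s_{it}-w_{it}a_i'\gamma_t-w_{it}\alpha_i'g_t)+\tilde O(N)$. The three parts are centered and independent over cells, units and periods, respectively, and each is $\tilde O(N)$.

Next, $\|s\|_{\rm op}=O(\sqrt N)$ for a matrix with independent, centered, bounded entries (Vershynin, 2018, Theorem 4.4.5). By (a), $\|s^1-s\|\lesssim\sqrt N$. The last two bounds follow from Hoeffding's inequality at $\theta$, part (a) and Cauchy–Schwarz.

(c) For the weights, use (5). The changes in the matrices $\alpha$ and $\gamma$ have norm $\tilde O(1)$, whereas the weighted Gram matrices have eigenvalues at least $\lambda$. The triangle inequality gives the relative bounds. It also preserves Assumption 1(ii). ∎

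**Lemma B.4.** *The following hold wpa1.*

*(a) If $\mathcal E_+=\sum_{k:|r_k|>1}\lambda_k|r_k|\lesssim N$, then*
$$
|\mathcal L(\tilde\theta)-\mathcal L(\theta^1)+D|\lesssim\sqrt{\mathcal E}+\mathcal E\sqrt N/\lambda .
$$

*(b) Every competitive $\tilde\theta$ can be normalized so that*
$$
\mathcal E\lesssim D\lesssim1+\{\mathcal L(\theta^1)-\mathcal L(\tilde\theta)\}_+\lesssim N .
$$

*(c) The supremum of $\mathcal L$ is attained, and every maximizer can be normalized so that $\mathcal E\lesssim D\lesssim1$.*

*Proof.* (a) With $\Delta=\tilde z-z^1$, we have the identity
$$
\mathcal L(\tilde\theta)-\mathcal L(\theta^1)+D=\langle s^1,\Delta\rangle=\nabla\mathcal L(\theta^1)'(\tilde\theta-\theta^1)+\sum_{i,t}s^1_{it}r_i'r_t .
$$
Call a line *large* if $|r_k|>1$. The sum of $|r_k|$ over the other lines is at most $\sqrt{L\mathcal E}$. Over large lines it is at most $\mathcal E_+/\lambda\lesssim\sqrt{N\mathcal E}/\lambda$. The gradient term is therefore $\tilde O(\sqrt{\mathcal E})$. Cells of large lines contribute $\tilde O(\mathcal E\sqrt N/\lambda)$ to the last sum, because $|s^1_{it}|\le1$. The other cells contribute at most $\|s^1\|_{\rm op}\mathcal E/\lambda$.

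(b) Let $Q=\sum_{I\times J}\chi(\Delta_{it})$. Lemmas B.1 and B.3(a), with (5), give $Q\lesssim N$. By (6), also $Q\lesssim D$. Normalize $\tilde\theta$ by Lemma B.2, applied at $\theta^1$. The set $J^\circ=\{t\in J:|r_t|\le1\}$ omits $\tilde O(1)$ periods of $J$. On it, $\sum|r_t|^2\lesssim Q/N$ and $\sum|r_t|\lesssim\sqrt N$.

For any unit $i$,
$$
\Delta_{it}=r_i'\gamma^1_t+r_i'r_t+(X_{it}'\delta+\alpha_i^{1\prime}r_t). \tag{11}
$$
On $J^\circ$ we have $\psi(r_i'r_t)\le|r_t|\psi(r_i)$. By (4) and (6),
$$
\lambda_i\psi(r_i)\lesssim\sum_{t\in J}w^1_{it}\psi(r_i'\gamma^1_t)\lesssim\sum_{t\in J^\circ}D_{it}+Q/N+\sqrt N\psi(r_i).
$$
Condition (3) absorbs the last term, so
$$
\lambda_i\psi(r_i)\lesssim\sum_{t\in J^\circ}D_{it}+Q/N. \tag{12}
$$
Summing over units, and doing the same for periods, gives $\mathcal E\lesssim D$.

If $i$ is large, (11) and Lemma B.3(b) give $|\sum_{J^\circ}s^1_{it}\Delta_{it}|\lesssim\sqrt N|r_i|$. With (12) and (3), this yields
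$$
\sum_{t\in J^\circ}\{\ell_{it}(\tilde z_{it})-\ell_{it}(z^1_{it})\}\le-L^{-C}\lambda_i|r_i| .
$$
Sum over large units. The cells form a rectangle, so Lemma B.1, applied to $\tilde\theta$ and to $\theta^1$, bounds the left side below by $-O(N\log N)$. The same holds for periods. Hence $\mathcal E_+\lesssim N$, and (a) gives
$$
D\le\mathcal L(\theta^1)-\mathcal L(\tilde\theta)+\tilde O\big(\sqrt D+D\sqrt N/\lambda\big).
$$
Condition (3) now gives the second inequality in (b). The third follows from Lemma B.1.

(c) By (b), every point with $\mathcal L(\tilde\theta)\ge\mathcal L(\theta)$ has a normalization in one compact set. So the supremum is attained. A maximizer has $\mathcal L(\hat\theta)\ge\mathcal L(\theta^1)$, and (b) gives the bound. ∎

### B.2 Uniform expansion

**Lemma B.5.** *The eigenvalues of $H$ lie between $L^{-C}N^2$ and $L^CN^2$. For each unit-length combination $X$ of the covariates, $\widetilde X=X-u\gamma'-\alpha v'$ with $\|u\|+\|v\|\lesssim\rho$. In particular, $|\widetilde X_{it}|\lesssim\rho$. Moreover,*
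$$
H(\hat\beta-\beta)=\sum_{i,t}s_{it}\widetilde X_{it}+b+\tilde O_p(\rho).
$$

*Proof.* The bounds on $H$ follow from Assumption 1. The fitted array $F=u\gamma'+\alpha v'$ satisfies $\|F\|_w\le\|X\|_w\lesssim N$. Replacing $(u,v)$ by $(u+\alpha R',v-\gamma R)$, we can arrange that $\gamma_J'v_J=0$. The two parts of $F$ are then orthogonal on the core, so $\|u_I\|^2+\|v_J\|^2\lesssim N$.

For any unit, it follows that $\lambda_i|u_i|^2\lesssim\sum_{t\in J}w_{it}F_{it}^2+N$. Summing gives $\|u\|\lesssim\rho$, and likewise for $v$.

Take $\tilde\theta=\hat\theta$, normalized as in Lemma B.4(c). Then $|\delta|\lesssim1/N$, $\sum_k|r_k|^2\lesssim1/\lambda$ and $\sum_k|r_k|\lesssim1$. Since $D\lesssim1$, also $\|\hat z-z^1\|_w\lesssim1$ and $\|\hat s-s^1\|\lesssim1$. The likelihood equations imply $\langle\hat s,X-u\hat\gamma'-\hat\alpha v'\rangle=0$, that is,
$$
\langle\hat s,\widetilde X\rangle=\langle\hat s,u(\hat\gamma-\gamma)'\rangle+\langle\hat s,(\hat\alpha-\alpha)v'\rangle. \tag{13}
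$$
We use one further bound. The $a_i$ are independent and centered, with variances $V_i^{-1}$. For nonrandom matrices $G_{it}$, Cauchy–Schwarz and Markov's inequality therefore give
$$
\Big|\sum_{i,t}a_i'G_{it}g_t\Big|^2\le\|g\|^2\sum_t\Big|\sum_iG_{it}'a_i\Big|^2=\tilde O_p\Big(\sum_{i,t}\operatorname{tr}G_{it}'V_i^{-1}G_{it}\Big). \tag{14}
$$

*The right side of (13).* By symmetry, consider only the first term, where $\hat\gamma_t-\gamma_t=g_t+r_t$. Each column of $\hat s-s$ has norm $\tilde O(1)$. Hoeffding's inequality then gives $\max_t|\sum_i\hat s_{it}u_i|\lesssim\rho$, so the part involving $r_t$ is $\tilde O(\rho)$.

The array $\hat s_{it}-s_{it}+w_{it}(a_i'\gamma_t+\alpha_i'g_t)$ has norm $\tilde O(1)$ by Lemma B.3(a). Hence
$$
\langle\hat s,ug'\rangle=\sum_tg_t'\sum_iu_i(s_{it}-w_{it}\alpha_i'g_t)-\sum_{i,t}w_{it}a_i'\gamma_tu_i'g_t+\tilde O(\rho).
$$
The terms of the first sum are independent over $t$. They have mean zero, since both parts have expectation $\sum_iw_{it}u_i'V_t^{-1}\alpha_i$. Their $L^2$ norms are $\tilde O(\|u\|\lambda_t^{-1/2})$, so the sum is $\tilde O_p(\rho)$. For the second sum, use (14) with $G_{it}=w_{it}\gamma_tu_i'$. The sum of traces is at most $d\|u\|^2$. Thus the right side of (13) is $\tilde O_p(\rho)$.

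*The left side of (13).* We now treat all covariates together. By (5), $\hat p_{it}-p^1_{it}=w_{it}(\hat z_{it}-z^1_{it})(1+\tilde O(\lambda^{-1/2}))$. The array $\hat z_{it}-z^1_{it}$ differs from $X_{it}'\delta+r_i'\gamma_t+\alpha_i'r_t$ by an array of norm $\tilde O(\lambda^{-1/2})$. The orthogonality of $\widetilde X$ gives
$$
\langle\hat s,\widetilde X\rangle=\langle s^1,\widetilde X\rangle-H\delta+\tilde O(\rho).
$$
In each cell,
$$
s^1=s-w\Delta^1+w\big(p-\tfrac12\big)(\Delta^1)^2+O(w|\Delta^1|^3),\qquad\Delta^1_{it}=a_i'\gamma_t+\alpha_i'g_t+a_i'g_t .
$$
Multiply by $\widetilde X$ and sum. The cubic remainder contributes $\tilde O(\rho)$, by Lemma B.3(a) and $\max|\Delta^1_{it}|\lesssim\lambda^{-1/2}$. So do the terms of $(\Delta^1)^2$ that contain $a_i'g_t$. In the linear term, $a_i'\gamma_t+\alpha_i'g_t$ drops out by orthogonality. The remaining linear term $a_i'g_t$ and the cross product $(a_i'\gamma_t)(\alpha_i'g_t)$ contribute $\tilde O_p(\rho)$, by (14) with $\|G_{it}\|\lesssim w_{it}|\widetilde X_{it}|$. We are left with
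$$
\langle s^1,\widetilde X\rangle=\langle s,\widetilde X\rangle+\sum_{i,t}w_{it}\big(p_{it}-\tfrac12\big)\widetilde X_{it}\big\{(a_i'\gamma_t)^2+(\alpha_i'g_t)^2\big\}+\tilde O_p(\rho).
$$
The sum has expectation $b$. Its first part consists of independent row sums, with squared $L^2$ norms $\tilde O(\lambda^{-1}\sum_tw_{it}|\widetilde X_{it}|^2)$. This part therefore has standard deviation $\tilde O(\rho)$, and the same holds for the second part. Substituting into (13) completes the proof. ∎
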